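# Nuisance at the Hubs: When InfoNCE Rejects Per-View Noise, and Why Temperature 1/2 Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does InfoNCE charge enough for misalignment to keep nuisance out of its own embeddings? Zhao et al. (2026) show that an objective rejects a nuisance channel when its alignment price exceeds the channel's gain, and they verify this for InfoNCE along one channel near uniformity. We answer the question for arbitrary codes and all centered channels with uniformly small noise. In dimension $d\ge3$, population InfoNCE rejects every such channel at every non-collapsed code if and only if its temperature $\tau=1/\beta$ is at least $1/2$. At lower temperatures it can profit from adding noise at *hubs*, the code points that receive a large share of the softmax weight as negatives. Over all dimensions, the worst ratio of gain to price is $(\frac14+o(1))e^{\beta/4}$. Isotropic noise is rejected at every temperature exactly when $d\le3$. The preference also reaches global optima: for some content laws, every optimal normalized linear encoder keeps a style variable that is independent of the content. With $N$ negatives the critical $\beta$ lies between $2$ and $2(N+1)/(N-1)$. A doubly stochastic normalization keeps the gain from exceeding the price at every temperature.

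## 1 Introduction

A joint-embedding objective rewards agreement between two views and spread across the data. Independent per-view noise harms the first goal and can help the second. Zhao et al. (2026) quantify this tradeoff. The *price* is what the objective charges per unit of misalignment, and the *gain* is what its uniformity term recovers. Their condition (A) asks that the price exceed the gain. Their shared Gaussianization loss (SG) has price zero and fails (A) at every non-uniform code.

InfoNCE (van den Oord et al., 2018) is the reference objective in that comparison. Its price is not a free parameter: it equals $2\beta$, where $\beta$ also sets the uniformity term. Their Theorem 3(iii) shows that this price suffices for smooth, nearly uniform codes and isotropic noise of constant strength.

We ask whether InfoNCE satisfies (A) in general. The answer depends on the temperature, with a threshold that is the same in every dimension $d\ge3$. The value $\tau=0.2$ used by Zhao et al. lies on the failing side. We prove the following.

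- **The critical temperature** (Section 4). Noise of constant strength never helps InfoNCE (Proposition 1). Noise that varies with the content is governed by an explicit *hub index* (Proposition 2). The gain stays below the price for all non-collapsed codes exactly when $\beta\le2$ (Theorem 1).
- **Behavior past the threshold** (Section 5). Isotropic noise can help only when $d\ge4$ (Theorem 2). We determine the worst ratio of gain to price within a factor of $2$ for each code dimension, and within $1/4$ over all dimensions (Theorem 3). Global minimizers among normalized linear encoders can retain style (Theorem 4).
- **Finite batches and balanced negatives** (Section 6). With $N$ negatives the threshold moves by at most $4/(N-1)$ (Proposition 3). Balancing the columns of the softmax matrix removes the preference (Proposition 4).

## 2 Related Work

**Nuisance under Gaussian regularizers.** Gain, price, centered channels and heteroscedastic heat channels are notions from Zhao et al. (2026). They compute gains for SG and bound them by an absolute constant (their Proposition 9 and Corollary 4). Xu (2026) constructs models in which every global minimizer of a Gaussian-regularized objective retains nuisance. We show that InfoNCE has a nuisance preference too, and we locate its onset.

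**Invariance under InfoNCE.** We use the population loss of Wang and Isola (2020). Wang and Liu (2021) study how the temperature weights hard negatives. For unrestricted encoders, optimal representations discard style in the content–style model of von Kügelgen et al. (2021). They also do so for finitely many non-overlapping classes (Awasthi et al., 2022), where the proof freezes the style separately in each class. Our results concern a fixed code or a restricted encoder class, where that operation is unavailable. Kamai et al. (2026) observe failures when nuisance is correlated across views; here it is independent across views.

**Hubs and normalization.** We borrow the word *hub* from nearest-neighbor search (Radovanović et al., 2010). Bounds on column sums of averaging operators go back to the covering lemmas of Stone (1977) and Devroye and Wagner (1980). Our Lemma 1 is an application of the classical Schur test. Doubly stochastic contrastive losses were proposed by Shi et al. (2023) and Chen et al. (2024); we bound their gain.

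## 3 Centered Channels and the Hub Index

Let $d\ge2$ and let $\sigma$ be the uniform law on $\mathbb S^{d-1}$. For a law $q$ on the sphere, put

$$Z_q(x)=\int e^{\beta x^\top y}\,dq(y),\qquad \Phi(q)=\int\log Z_q\,dq .$$

The function $Z_\sigma$ is a constant $\kappa_d(\beta)$, and $\mathcal U_\beta=\Phi-\log\kappa_d(\beta)$ is the uniformity excess. If the views $(U,V)\sim P$ have common marginal $q_P$, population InfoNCE is

$$\mathcal L_\beta(P)=-\beta+2\beta\Delta(P)+\Phi(q_P),\qquad \Delta(P)=\tfrac12\big(1-\mathbb E\,U^\top V\big).\tag{1}$$

**Centered channels.** A latent $\Lambda$ determines a code $W\sim q$ on the sphere. Given $\Lambda$, the views are i.i.d. with mean $cW$, where $c=c(\Lambda)\in[0,1]$. We call $\epsilon=1-c$ the noise strength and write $\bar\epsilon=\|\epsilon\|_\infty$. The noise-free law $U=V=W$ is $P_q$. A code is *collapsed* if $q$ is a point mass.

A *small-noise family* $(P_\vartheta)_{\vartheta>0}$ consists of centered channels with the same $q$, with $\Delta(P_\vartheta)>0$, and with $\bar\epsilon\to0$ as $\vartheta\downarrow0$. Its *gain* is

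$$g=\limsup_{\vartheta\downarrow0}\frac{\Phi(q)-\Phi(q_{P_\vartheta})}{\Delta(P_\vartheta)} .$$

If $g<2\beta$, then by (1) every small $\vartheta$ raises the loss, and we say that InfoNCE *rejects* the family. If $g>2\beta$, there are arbitrarily small $\vartheta$ that lower it.

**Two examples.** Let $w\ge0$ be a bounded function of $W$ with $\mathbb Ew>0$.

- The *heat channel* draws each view from the spherical heat kernel at $W$ and time $\vartheta w(W)$.
- The *style channel* uses a unit vector $e$ orthogonal to $\operatorname{supp}q$ and an independent uniform sign $\xi$ for each view. It sets $U=cW+\sqrt{1-c^2}\,\xi e$, with $c=1-\vartheta w+O(\vartheta^2)$ uniformly.

Non-constant $w$ arises from normalization alone. Normalizing $z+\sqrt{2\vartheta}\,\xi e$, with $z\perp e$, gives a style channel with $w=\|z\|^{-2}$.

**The hub index.** Fix $x\in\mathbb S^{d-1}$ and write $t=x^\top y$. Define

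$$R_q(x)=\int\frac{t\,e^{\beta t}}{Z_q(x)}\,dq(y),\qquad C_q(x)=\int\frac{t\,e^{\beta t}}{Z_q(y)}\,dq(y),\qquad h_q=\tfrac12(R_q+C_q).\tag{2}$$

The first two are the row and column sums of the softmax matrix at $x$, weighted by cosine similarity. The row term describes $x$ as an anchor and is at most $1$. The column term describes $x$ as a negative and can be larger. We call $x$ a *hub* if $h_q(x)>1$. The function $h_q$ is continuous, and we set $h_q^\star=\max_{\operatorname{supp}q}h_q$.

## 4 The Critical Temperature

We first reduce condition (A) to the absence of hubs and then decide when hubs exist. Proofs not given here are in Appendix A.

### 4.1 The Gain of a Centered Channel

Primes denote an independent copy, $\mathbb E'$ averages over that copy, and $T=W^\top W'$. Apply Jensen's inequality to $U'$ given $\Lambda'$, and then to $U$ given $\Lambda$, using convexity of log-partition functions. This gives

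$$\Phi(q_P)\ \ge\ \mathbb E\log\mathbb E'e^{\beta cc'T}.\tag{3}$$

**Proposition 1 (Constant noise never helps).** *If $\epsilon$ is a positive constant and $q$ is not collapsed, then $\mathcal L_\beta(P)>\mathcal L_\beta(P_q)$ for every $\beta>0$.*

*Proof.* Since $\mathbb EU^\top V=c^2$, (3) gives $\mathcal L_\beta(P)\ge\mathbb E\log\mathbb E'e^{-\beta c^2(1-T)}$. The right side is strictly decreasing in $c$ and equals $\mathcal L_\beta(P_q)$ at $c=1$. $\square$

This extends Theorem 3(iii) of Zhao et al. to every non-collapsed code and every noise level. Any failure must therefore come from noise that depends on the content.

**Proposition 2 (Gain and hub index).**

*(i) Every centered channel satisfies*

$$\mathcal L_\beta(P)-\mathcal L_\beta(P_q)\ \ge\ 2\beta\,\mathbb E\big[\epsilon\,(1-h_q(W)-\bar\epsilon)\big],\tag{4}$$

*and every small-noise family has $g\le2\beta h^\star_q$.*

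*(ii) The style channel has $g=2\beta\,\mathbb E[w\,h_q(W)]/\mathbb Ew$. Hence, if $\operatorname{supp}q$ does not span $\mathbb R^d$, the supremum of all gains is exactly $2\beta h_q^\star$.*

Noise shortens the mean embedding of a point, which makes it an easier negative for all nearby anchors. At a hub, their combined saving exceeds the cost to the point's own positive pair.

### 4.2 A Bound on the Column Term

Let $m(\beta)=\max_{0\le t\le1}t\,e^{\beta t(1-t)}$.

**Lemma 1 (Column bound).** *Let $\mu$ be a finite positive measure with compact support in $\mathbb R^d$, and let $f(y)=\int e^{\beta y^\top z}d\mu(z)$. For every $q$,*

$$\int\frac{f^2}{Z_q}\,dq\ \le\ \iint e^{\beta z^\top z'}\,d\mu(z)\,d\mu(z').\tag{5}$$

*In particular, for every unit vector $x$ and every $\rho\in\mathbb R$,*

$$\int\frac{e^{2\beta\rho\,x^\top y}}{Z_q(y)}\,dq(y)\le e^{\beta\rho^2},\qquad C_q(x)\le m(\beta).\tag{6}$$

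### 4.3 The Threshold

**Theorem 1 (Critical temperature).**

*(i) Let $\beta\le2$ and $d\ge2$. Every non-collapsed code has $h_q^\star<1$. Hence every small-noise family has $g<2\beta$, and every centered channel with $0<\bar\epsilon<1-h_q^\star$ has $\mathcal L_\beta(P)>\mathcal L_\beta(P_q)$.*

*(ii) Let $\beta>2$ and $d\ge3$. Some two-point code has a style channel with $g>2\beta$.*

*Proof sketch.* For (ii), take $q=(1-p)\delta_x+p\delta_y$, and put $s=1-x^\top y$ and $\omega=e^{-\beta s}$. As $p\to0$,

$$2h_q(x)=2+p\,(1+\omega)\big[\tanh(\beta s/2)-s\big]+O(p^2).\tag{7}$$

The bracket is positive for some $s$ exactly when $\beta>2$.

For (i), we must show that no other code does better. The column term alone can exceed $1$ once $\beta>1$, so the two terms have to be compared. If $R_q(x)<7/8$, Lemma 1 suffices. Otherwise the softmax row at $x$ is concentrated. We then linearize $\log Z_q$ at $x$ and bound the integrand of $C_q$ by an affine function whose mean is exactly $2-R_q(x)$.

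## 5 Nuisance Preferences Past the Threshold

### 5.1 Isotropic Noise and the Critical Dimension

The style channel moves the views in a direction that the code does not use. The heat channel also moves them toward their neighbors, which lowers its gain.

**Theorem 2 (Critical dimension for heat channels).**

*(i) If $d\le3$, every heat channel at every non-collapsed code has $g<2\beta$, for all $\beta>0$.*

*(ii) If $d\ge4$ and $\beta$ is large enough, some four-point code has a heat channel with $g>2\beta$. If $d\ge6$, a two-point code suffices for every $\beta>2(d-1)/(d-5)$.*

Together with Theorem 1, this shows that the critical $\beta$ for isotropic noise tends to $2$ as $d\to\infty$.

### 5.2 The Worst-Case Gain

Let $H_r(\beta)$ be the supremum of $h_q^\star$ over laws on $\mathbb S^{r-1}$. By Proposition 2, this is the worst ratio $g/(2\beta)$ for codes spanning at most $r$ dimensions when $d>r$. It remains an upper bound when $d=r$.

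Let $\lambda_\ell^\beta$ be the eigenvalue of $e^{\beta x^\top y}$ on the degree-$\ell$ harmonics of $\mathbb S^{r-1}$, and let $N_\ell$ be their dimension.

**Theorem 3 (Worst-case gain).** *Let $\beta>0$.*

*(i) For $r\ge2$ and $M_r(\beta)=\sum_{\ell\ge0}N_\ell\,(\lambda_\ell^{\beta/2})^2/\lambda_\ell^\beta$,*

$$\tfrac14\big(1+M_r(\beta)\big)\ \le\ H_r(\beta)\ \le\ \tfrac12\big(1+M_r(\beta)\big).$$

*(ii) Over all dimensions,*

$$\tfrac14+\tfrac12m(\beta)\ \le\ \sup_rH_r(\beta)\ \le\ \tfrac12+\tfrac12m(\beta).$$

*Hence $\sup_rH_r(\beta)=(\frac14+o(1))e^{\beta/4}$ as $\beta\to\infty$.*

*(iii) For all large $d$, some code with $\mathcal U_\beta(q)\le e^{-\beta/4}$ has a heat channel with $g/(2\beta)\ge\frac18e^{\beta/4}$.*

Part (ii) gives the factor by which the alignment term must be multiplied to secure (A) for all codes. It lies in $[1.26,1.52]$ at $\tau=0.2$, in $[3.56,3.82]$ at $\tau=0.1$, and in $[39.0,39.4]$ at $\tau=0.05$. By (iii), codes with exponentially small excess loss already need a factor of the same order.

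**A finite amount of noise.** The effect can be large. Let $\nu_t$ be the uniform law on $\{y\in\mathbb S^{d-1}:x^\top y=t\}$, and let $q=\frac12\delta_x+\frac12\nu_{1/2}$. Draw the views of $x$ independently from $\nu_{1/2}$, and add no noise elsewhere. This centered channel has $\Delta=3/16$ and marginal $\nu_{1/2}$. As $d\to\infty$, its loss tends to $-3\beta/8$, while $\mathcal L_\beta(P_q)\ge-\beta/4-\log2$. In the limit, the noise saves at least $\beta/8-\log2$.

### 5.3 Global Minimizers That Keep Style

So far the code has been fixed. We now optimize it as well. Let the content $z\in\mathbb R^2$ be shared by the views. Let each view have a uniform sign $\xi$ as its style, independent of everything else. Consider the normalized linear encoders

$$U=\frac{Az+\xi b}{\|Az+\xi b\|},\qquad A\in\mathbb R^{d\times2},\quad b\in\mathbb R^d,$$

whose denominator is almost surely nonzero.

**Theorem 4 (Style at the global optimum).** *Let $d\ge3$. For every large enough $\beta$ there is a content law with the following properties. Among encoders with $\Delta=0$, the minimum of $\mathcal L_\beta$ is attained by one that recovers the content injectively. Some encoder with $\Delta>0$ has strictly smaller loss. Hence every encoder whose loss is close enough to the infimum retains style.*

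The style is therefore not standing in for lost content. Its role is to shorten the mean embedding of a hub.

## 6 Finite Batches and Balanced Negatives

### 6.1 Finitely Many Negatives

With independent negatives $U_1,\dots,U_N\sim q_P$, let

$$\mathcal L_{\beta,N}(P)=\mathbb E\log\Big(1+\sum_{j=1}^Ne^{\beta U^\top(U_j-V)}\Big).$$

Let $\hat q$ be the empirical law of $x,W_1,\dots,W_N$, where the $W_j\sim q$ are independent. Set $h_{q,N}(x)=\mathbb E\,h_{\hat q}(x)$.

**Proposition 3 (Finite batches).** *Inequality (4) holds with $\mathcal L_{\beta,N}$ and $h_{q,N}$ in place of $\mathcal L_\beta$ and $h_q$. If $\beta\le2$, then $\mathcal L_{\beta,N}$ rejects every small-noise family at every non-collapsed code. If $d\ge3$, $N\ge2$ and $\beta>2(N+1)/(N-1)$, then it decreases along a style channel at some two-point code.*

### 6.2 Doubly Stochastic Normalization

By the Gibbs variational principle, $\Phi(q)$ is the supremum of $\beta\,\mathbb E_\pi x^\top y-\mathrm{KL}(\pi\,\|\,q\otimes q)$ over joint laws $\pi$ with first marginal $q$. Let $\Phi^{\rm ds}(q)$ be the same supremum with both marginals equal to $q$.

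Up to an increasing affine map, $\Phi^{\rm ds}$ is the Sinkhorn negentropy for the quadratic cost. On a compact subset of $\mathbb R^d$ this functional is weakly continuous and strictly convex (Feydy et al., 2019). By rotation invariance its unique minimizer is $\sigma$. Using it in (1) therefore keeps InfoNCE's aligned, uniform target.

**Proposition 4 (Balanced negatives).** *With $\Phi^{\rm ds}$ in place of $\Phi$, every small-noise family has $g\le2\beta$, for all $d$, $q$ and $\beta$.*

## 7 Discussion

InfoNCE's price covers the gain of constant noise at every temperature. It covers all small content-dependent noise only for $\tau\ge1/2$. Three consequences follow. First, at common temperatures the difference between SG and InfoNCE is where they want noise: SG benefits from spreading it evenly, while InfoNCE benefits only when it falls on hubs. Second, the hub index can be read from the row and column sums of the batch softmax matrix, and Proposition 3 shows that its batch average is the relevant quantity. Third, a worst-case repair by reweighting costs a factor exponential in $\beta$, whereas column balancing needs no extra weight.

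**Limitations and next steps.** Theorem 1(i) needs uniformly small noise. At the collapsed code $\delta_x$, sending a fraction $p$ of the contents to independent views $\pm e$ changes the loss by $-p(1-e^{-\beta})+O(p^2)$, at any $\beta$. We do not determine the exact threshold for finite $N$, for heat channels in a given dimension $d\ge4$, or for general channels when $d=2$. Theorem 4 is an existence result at large $\beta$. We report no experiments, and how often trained encoders develop hubs remains to be measured.

## Appendix A: Proofs

Throughout, $\pi_x(dy)=e^{\beta x^\top y}q(dy)/Z_q(x)$ is the softmax row at $x$. We write $t=x^\top y$, $s=1-t$ and $\eta=y-tx$, so that $\|\eta\|^2=s(2-s)\le1$.

### A.1 Proof of Proposition 2 (gain and hub index)

(i) Let $k=e^{\beta T}/Z_q(W)$, so that $\mathbb E'k=1$. By (3) and Jensen's inequality with weights $k$,

$$\Phi(q)-\Phi(q_P)\le\beta\,\mathbb E\big[kT(1-cc')\big]=\beta\,\mathbb E\big[kT(\epsilon+\epsilon'-\epsilon\epsilon')\big].$$

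By (2), $\mathbb E[kT\epsilon]=\mathbb E[\epsilon R_q(W)]$ and $\mathbb E[kT\epsilon']=\mathbb E[\epsilon C_q(W)]$. Also $|\mathbb E[kT\epsilon\epsilon']|\le\bar\epsilon\,\mathbb E\epsilon$. Therefore

$$\Phi(q)-\Phi(q_P)\le2\beta\,\mathbb E[\epsilon h_q(W)]+\beta\bar\epsilon\,\mathbb E\epsilon .$$

Moreover $\Delta=\mathbb E\epsilon-\frac12\mathbb E\epsilon^2$ lies between $(1-\bar\epsilon/2)\mathbb E\epsilon$ and $\mathbb E\epsilon$. Substituting in (1) gives (4). Dividing by $\Delta$ gives the bound on $g$.

(ii) Here $U^\top U'=cc'T+\zeta\xi\xi'$, with $\zeta=\sqrt{(1-c^2)(1-c'^2)}=O(\vartheta)$. Averaging $e^{\beta U^\top U'}$ over $\xi'$ gives

$$e^{\beta cc'T}\cosh(\beta\zeta)=e^{\beta T}\big(1-\beta\vartheta(w+w')T+O(\vartheta^2)\big).$$

Hence $\Phi(q)-\Phi(q_{P_\vartheta})=2\beta\vartheta\,\mathbb E[wh_q(W)]+O(\vartheta^2)$, while $\Delta=\vartheta\,\mathbb Ew+O(\vartheta^2)$. For the last claim, let $w$ be the indicator of a small neighborhood of a point of $\operatorname{supp}q$ where $h_q=h_q^\star$. $\square$

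### A.2 Proof of Lemma 1 (column bound)

The form $\langle\mu,\nu\rangle=\iint e^{\beta z^\top z'}d\mu\,d\nu$ is positive semidefinite. Let $I=\int f^2/Z_q\,dq$, $u=f/Z_q$ and $\nu=u\,q$, so that $I=\langle\mu,\nu\rangle$. Since $u(y)u(y')\le\frac12(u(y)^2+u(y')^2)$,

$$\langle\nu,\nu\rangle\le\int u^2Z_q\,dq=I .$$

Cauchy–Schwarz gives $I^2\le\langle\mu,\mu\rangle I$, which is (5). Taking $\mu=\delta_{\rho x}$ gives the first part of (6).

If $\beta\le1$, then $t\le e^{\beta(t-1)}$ for $t\le1$. Taking $\rho=1$ gives $C_q\le1\le m(\beta)$.

If $\beta>1$, the maximizer $t_*\in(\frac12,1)$ in the definition of $m$ satisfies $1/t_*+\beta=2\beta t_*$. From $t\le t_*e^{t/t_*-1}$ we get $te^{\beta t}\le t_*e^{2\beta t_*t-1}$. Taking $\rho=t_*$,

$$C_q\le t_*e^{\beta t_*^2-1}=t_*e^{\beta t_*(1-t_*)}=m(\beta).\qquad\square$$

### A.3 Proof of Theorem 1 (critical temperature)

(i) Fix $x$, and let $\mathbb E$ denote expectation over $y\sim\pi_x$. Put $a=\mathbb Es=1-R_q(x)$. It is positive because $q\ne\delta_x$. We must show that $C_q(x)<1+a$.

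**Step 1: spread rows.** For $\beta=2$ we have $t_*=(1+\sqrt5)/4$ and $m(2)=t_*e^{t_*-1/2}<1.11$. Since $m$ is nondecreasing, Lemma 1 settles the case $a>1/8$. From now on, $0<a\le1/8$.

**Step 2: linearization.** Let $\bar y=\mathbb Ey$. By Jensen's inequality,

$$\frac{Z_q(y)}{Z_q(x)}=\int e^{\beta(y-x)^\top z}\,\pi_x(dz)\ge e^{\beta(y-x)^\top\bar y}.$$

Therefore

$$C_q(x)=\mathbb E\Big[t\,\frac{Z_q(x)}{Z_q(y)}\Big]\le F(\beta),\qquad F(\theta):=\mathbb E\big[t_+e^{\theta(x-y)^\top\bar y}\big].$$

With the law $\pi_x$ held fixed, $F$ is convex and $F(0)\le1$. It thus suffices to prove $F(2)<1+a$.

Let $\bar\eta=\mathbb E\eta$ and $b=\|\bar\eta\|$, so that $\bar y=(1-a)x+\bar\eta$. Then $F(2)=\mathbb E[Ae^v]$, where

$$A=(1-s)_+\,e^{2(1-a)s},\qquad v=-2\eta^\top\bar\eta .$$

We have $b^2\le\mathbb E\|\eta\|^2\le2a\le\frac14$. Consequently

$$|v|\le1,\qquad v^2\le4b^2s(2-s),\qquad\mathbb Ev=-2b^2.\tag{8}$$

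**Step 3: an affine majorant.** We claim that

$$Ae^v\ \le\ 1+s+v+\frac{2b^2}{a}\,s,\tag{9}$$

with strict inequality when $s>0$. By (8), the right side has mean $1+a$. Since $s>0$ with positive probability, the claim gives $F(2)<1+a$.

If $s=0$, both sides of (9) equal $1$. If $s\ge1$, the left side is $0$ and the right side is at least $1$. Now let $0<s<1$, and set

$$K=\frac1{2a(2-s)},\qquad D=1+s-A .$$

By (8), $Kv^2\le2b^2s/a$ and $e^v\le1+v+v^2$. It is therefore enough to show that

$$(K-A)v^2+(1-A)v+D>0.\tag{10}$$

The inequality $\tanh s\le s$ is equivalent to $(1-s)e^{2s}\le1+s$. Hence $A\le(1+s)e^{-2as}$. Using $1-e^{-u}\ge u(1-u/2)$ for $u\ge0$, we obtain

$$D\ge2as\,(1+s)(1-as)\ge2as>0,\qquad \frac AK\le2a(1+s)(2-s)\le\frac9{16}.$$

In particular $4(K-A)>K$. So the quadratic in (10) has a positive leading coefficient, and its discriminant is negative provided $(1-A)^2\le KD$. There are two cases.

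- If $A\ge1$, then $(A-1)^2\le s^2\le s/(2-s)=2asK\le KD$.
- If $A<1$, then $(1-A)^2\le1-A\le D\le KD$, because $K\ge2$.

This proves (9), so $h_q(x)<1$ for every $x$. Compactness gives $h_q^\star<1$, and Proposition 2(i) gives the remaining claims.

(ii) For $q=(1-p)\delta_x+p\delta_y$,

$$R_q(x)=1-\frac{p\omega s}{1-p+p\omega},\qquad C_q(x)=\frac{1-p}{1-p+p\omega}+\frac{p\omega(1-s)}{(1-p)\omega+p}.$$

Their sum is $2+p[(1-s)-\omega(1+s)]+O(p^2)$. This is (7), since $(1-\omega)/(1+\omega)=\tanh(\beta s/2)$. For $\beta>2$, choose $s$ small and then $p$ small, so that $h_q(x)>1$. The code spans a plane, so Proposition 2(ii) applies with $w=\mathbf 1_{\{x\}}$. $\square$

### A.4 Proof of Theorem 2 (heat channels)

**Step 1: the gain.** Let $n=d-1$, and let $q_\vartheta$ be the marginal of a view. Since $c=e^{-n\vartheta w}$, we have $\Delta=n\vartheta\,\mathbb Ew+O(\vartheta^2)$. For smooth $\phi$,

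$$\int\phi\,dq_\vartheta=\int\phi\,dq+\vartheta\int w\,\nabla^2_{\mathbb S}\phi\,dq+O(\vartheta^2).$$

Apply this to the inner and outer integrals in $\Phi$. We get

$$\Phi(q_\vartheta)=\Phi(q)+\vartheta\int w\,\nabla_{\mathbb S}^2\Psi\,dq+O(\vartheta^2),\qquad\Psi(x)=\log Z_q(x)+\int\frac{e^{\beta x^\top y}}{Z_q(y)}\,dq(y).$$

Now use $\nabla^2_{\mathbb S}\Psi=\operatorname{tr}[(I-xx^\top)\nabla^2\Psi]-n\,x^\top\nabla\Psi$. This gives $g=2\beta\,\mathbb E[w\,h_q^{\rm heat}(W)]/\mathbb Ew$, where

$$h_q^{\rm heat}(x)=h_q(x)-\frac\beta{2n}\Big[\operatorname{tr}\operatorname{Cov}_{\pi_x}(\eta)+\int\frac{(1-t^2)e^{\beta t}}{Z_q(y)}\,dq(y)\Big].\tag{11}$$

By (6) with $\rho=\frac12$, the bracket is at most $1+e^{\beta/4}$.

**Step 2: $d\le3$.** For $n\le2$ and $t\ge0$,

$$t-\tfrac\beta n(1-t^2)\le t-\beta s\,\tfrac{1+t}2\le t(1-\beta s)\le e^{-\beta s}.$$

For $t<0$ the left side is negative, so it is again at most $e^{-\beta s}$. Dropping the covariance in (11) and using (6) with $\rho=1$,

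$$2h_q^{\rm heat}(x)\le R_q(x)+e^{-\beta}\int\frac{e^{2\beta t}}{Z_q(y)}\,dq(y)\le R_q(x)+1<2 .$$

**Step 3: $d\ge6$.** For the two-point code of (7), the bracket in (11) equals $p(1+\omega)s(2-s)+O(p^2)$. So $h_q^{\rm heat}(x)>1$ for small $p$ whenever

$$\tanh(\beta s/2)>s+\beta s(2-s)/n .$$

This holds for small $s$ if $\beta/2>1+2\beta/n$, that is, if $\beta>2n/(n-4)$. Take $w=\mathbf 1_{\{x\}}$.

**Step 4: $d\ge4$.** Let $\nu$ be a finitely supported positive measure on $\mathbb R$. Place its atom at $u$ on a fixed great circle, at signed angle $u/\sqrt\beta$ from $x$, and normalize to obtain $q$. As $\beta\to\infty$, (11) gives

$$2h_q^{\rm heat}(x)\to1-\frac{\operatorname{Var}_{\tilde\nu}(u)}n+\int\Big(1-\frac{u^2}n\Big)\frac{e^{-u^2/2}}{G(u)}\,d\nu(u),\tag{12}$$

where $G(u)=\int e^{-(u-u')^2/2}d\nu(u')$ and $\tilde\nu\propto e^{-u^2/2}\nu$. Take

$$\nu=e^{L^2/2+u_0L/2}\,\delta_{-L}+u_0\,\delta_0+\delta_{u_0}+p\,\delta_1,\qquad0<u_0<1,$$

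and let $L\to\infty$. Then:

- The variance in (12) is $O(L^2e^{-u_0L/2})$.
- The atom at $-L$ contributes $O(L^2e^{-L^2/2})$ to the integral.
- The atom at $0$ contributes $o(1)$, because $G(0)\to\infty$.
- The atom at $-L$ adds at most $e^{-u_0L/2}$ to each of $G(u_0)$ and $G(1)$.

Next let $u_0\to0$. With $\omega=e^{-1/2}$, the right side of (12) tends to

$$1+\frac1{1+p\omega}+\frac{p\omega(1-1/n)}{\omega+p}=2+p\Big(1-\frac1n-\omega\Big)+O(p^2).$$

For $n\ge3$ we have $1-1/n\ge2/3>\omega$. Choose $p$, then $u_0$, then $L$, so that the right side of (12) exceeds $2$. For all large $\beta$, the choice $w=\mathbf 1_{\{x\}}$ then gives $g>2\beta$. $\square$

### A.5 Proof of Theorem 3 (worst-case gain)

Mixing a vanishing atom at $x$ into $q$ changes $h_q(x)$ by a vanishing amount. Hence $H_r$ is also the supremum of $h_q(x)$ over all $q$ and all $x\in\mathbb S^{r-1}$.

(i) Start Brownian motion $B$ in $\mathbb R^r$ at $x/2$, and let $S$ be its exit time from the unit ball. Define

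$$\mu(\cdot)=\mathbb E\big[e^{-\beta^2S/2};\,B_S\in\cdot\,\big].$$

This is the harmonic measure of the Yukawa equation $\nabla^2u=\beta^2u$ (Duffin, 1971). For a unit vector $y$, the martingale $e^{\beta y^\top B_u-\beta^2u/2}$ is bounded up to time $S$. Optional stopping gives

$$\int e^{\beta y^\top z}\,d\mu(z)=e^{\beta x^\top y/2}\qquad(y\in\mathbb S^{r-1}).\tag{13}$$

Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$. Integrating (13) against $P_\ell(x^\top y)\,d\sigma(y)$ gives $\int P_\ell(t)\,d\mu=\lambda_\ell^{\beta/2}/\lambda_\ell^\beta$. The expansion $e^{\beta t/2}=\sum_\ell N_\ell\lambda_\ell^{\beta/2}P_\ell(t)$ converges uniformly, so

$$\langle\mu,\mu\rangle=\int e^{\beta t/2}\,d\mu=M_r(\beta).$$

By (5) and (13), $C_q(x)\le\int e^{\beta t}/Z_q\,dq\le M_r$. With $R_q\le1$, this is the upper bound.

For the lower bound, take $q$ proportional to $\mu$. The tilted mean $\bar t(\theta)=\int te^{\theta t}d\mu/\int e^{\theta t}d\mu$ is nondecreasing in $\theta$. By (13),

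$$R_q(x)=\bar t(\beta),\qquad C_q(x)=M_r\,\bar t(\beta/2).$$

It remains to show $\bar t(0)\ge\frac12$. Put $\varrho_r(\beta)=\lambda_1^\beta/\lambda_0^\beta=I_{r/2}(\beta)/I_{r/2-1}(\beta)$, so that $\bar t(0)=\varrho_r(\beta/2)/\varrho_r(\beta)$. The Bessel recurrence gives

$$\beta/\varrho_r(\beta)=r+\beta\varrho_{r+2}(\beta).$$

The right side increases in $\beta$, because $\varrho_{r+2}$ is a positive tilted mean. Hence $\varrho_r(\beta/2)\ge\frac12\varrho_r(\beta)$.

(ii) The upper bound follows from Lemma 1. For the lower bound, take $q=\nu_t$ on $\mathbb S^{r-1}$. As $r\to\infty$, the inner product of two independent draws tends to $t^2$ in probability. So $Z_q\to e^{\beta t^2}$ on the support, and

$$2h_q(x)\to t+te^{\beta t(1-t)} .$$

Choose $t$ to be the maximizer in $m(\beta)$, which is at least $\frac12$. For the asymptotics, write $t=\frac12+u$ and use $1+2u\le e^{2u}$. This gives $\frac12e^{\beta/4}\le m(\beta)\le\frac12e^{\beta/4+1/\beta}$.

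(iii) Let $p=e^{-\beta/4}$ and $q=(1-p)\sigma+p\,\nu_{1/2}$, and let $d\to\infty$. Then $\kappa_d(\beta)\to1$ and $Z_q\to1$ in $\sigma$-probability. On the support of $\nu_{1/2}$ we have $Z_q\to2-p$. By bounded convergence,

$$\mathcal U_\beta(q)\to p\log(2-p)<p,\qquad C_q(x)\to\frac{p\,e^{\beta/2}}{2(2-p)}>\tfrac14e^{\beta/4},$$

and $R_q(x)$ has a positive limit. By (11), $h_q^{\rm heat}(x)-h_q(x)\to0$. So $h_q^{\rm heat}(x)>\frac18e^{\beta/4}$ for large $d$. Since $q$ has full support, we may take $w$ to be the indicator of a small cap around $x$. $\square$

### A.6 Proof of Theorem 4 (style at the global optimum)

Here $\sigma$ is uniform on the circle, and $\kappa=\kappa_2(\beta)=I_0(\beta)\asymp e^\beta\beta^{-1/2}$. Let $x,y$ be at angle $\beta^{-1/2}$, let $p=\beta^{-1/4}$, and set

$$q=(1-p)\sigma+p\big(\tfrac23\delta_x+\tfrac13\delta_y\big).$$

Draw $\theta\sim q$. The content is $z=\theta$ if $\theta\ne x$, and $z=\rho_0x$ otherwise, with $\rho_0>0$ chosen in Step 3.

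An encoder with $\Delta=0$ is unchanged by setting $b=0$, because $Az$ is the average of the positively parallel vectors $Az\pm b$. For $b=0$, the loss depends only on $A^\top A$ up to scale, and not on $\rho_0$. We may thus take $A$ to be a $2\times2$ positive semidefinite matrix of operator norm one. A superscript $A$ denotes the image under $\theta\mapsto A\theta/\|A\theta\|$.

**Step 1: optimal style-free encoders are nearly isometric.** By Jensen's inequality and $\int Z_q\,d\sigma=\kappa$,

$$\Phi(q)\le(1-p)\log\kappa+p\beta .$$

On the other hand, $Z_{q^A}\ge(1-p)Z_{\sigma^A}$ everywhere, and $Z_{q^A}\ge pe^\beta/3$ at $x^A$ and $y^A$. So every $A$ with $\Phi(q^A)\le\Phi(q)$ satisfies

$$\Phi(\sigma^A)-\log\kappa\le-\log(1-p)+\frac p{1-p}\log\frac3p=o(1).\tag{14}$$

Let $A_\beta$ be such matrices, converging to $A_\infty$ along a sequence $\beta\to\infty$. Then $\sigma^{A_\beta}\to\sigma^{A_\infty}$ weakly.

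For a continuous $\phi>0$, let $\phi_\beta(u)=\kappa^{-1}\int e^{\beta u^\top u'}\phi(u')\,d\sigma(u')$. It converges to $\phi$ uniformly. Apply (5) to the law $\sigma^{A_\beta}$ with $\mu=\phi\sigma$, and use Jensen's inequality:

$$\int\log\phi_\beta^2\,d\sigma^{A_\beta}-\log\int\phi\,\phi_\beta\,d\sigma\ \le\ \Phi(\sigma^{A_\beta})-\log\kappa .$$

By (14), the limit satisfies $\int\log\phi^2\,d\sigma^{A_\infty}\le\log\int\phi^2d\sigma$. Take $\phi^2=e^{\lambda\psi}$ with $\psi$ continuous, and let $\lambda\to0$ from both sides. This shows $\sigma^{A_\infty}=\sigma$, which forces $A_\infty=I$.

The sublevel sets $\{A:\Phi(q^A)\le\Phi(q)\}$ therefore shrink to $I$. For large $\beta$ they are compact sets of invertible matrices. So the minimum is attained at some $A=A_\beta$, and $A_\beta\to I$. This encoder determines $\theta$, and hence $z$.

**Step 2: the optimal code has a hub.** The angle between $x^A$ and $y^A$ is $(1+o(1))\beta^{-1/2}$. For large $\beta$, the density of $\sigma^A$ with respect to $\sigma$ lies in $[\frac12,2]$. Its contribution to $Z_{q^A}$ is thus at most $2\kappa=o(pe^\beta)$. It follows that $R_{q^A}(x^A)\to1$.

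With $\omega=e^{-1/2}$, the contribution of the two atoms to $C_{q^A}(x^A)$ tends to

$$\frac2{2+\omega}+\frac\omega{2\omega+1}>1 .$$

The continuous part contributes a nonnegative amount from $\{t\ge0\}$ and $O(1/\kappa)$ from $\{t<0\}$. Hence $h_{q^A}(x^A)>1$ for large $\beta$.

**Step 3: adding style.** Fix such a $\beta$ and take $b=\sqrt{2\vartheta}\,e$, with $e$ orthogonal to the plane of the code. This is a style channel with $w=\|Az\|^{-2}$. As $\rho_0\to0$, the law proportional to $w\,dq^A$ concentrates at $x^A$. For small $\rho_0$, Proposition 2(ii) then gives $g>2\beta$, so a small $\vartheta>0$ lowers the loss strictly. $\square$

### A.7 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Index the anchor by $0$. For $0\le i,j\le N$, let

$$T_{ij}=W_i^\top W_j,\qquad p_{ij}=\frac{e^{\beta T_{ij}}}{\sum_{l=0}^Ne^{\beta T_{il}}}.$$

The loss is a convex function of the logits $\beta U^\top(U_j-V)$. At the noise-free logits $\beta(T_{0j}-1)$, its gradient is $(p_{0j})_{j\ge1}$. Given the latents, the logits have means $\beta(c_0c_jT_{0j}-c_0^2)$. The tangent inequality gives

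$$\mathcal L_{\beta,N}(P)-\mathcal L_{\beta,N}(P_q)\ge\beta\,\mathbb E\sum_{j=0}^Np_{0j}\big[(1-c_0^2)-(1-c_0c_j)T_{0j}\big],$$

where the added term $j=0$ is zero. By exchangeability,

$$\mathbb E\sum_jp_{0j}T_{0j}(\epsilon_0+\epsilon_j)=\mathbb E\Big[\epsilon_0\sum_j(p_{0j}+p_{j0})T_{0j}\Big]=2\,\mathbb E[\epsilon\,h_{q,N}(W)] .$$

Bounding the quadratic terms as in A.1 gives (4). For $\beta\le2$, A.3 shows that $h_{\hat q}(x)\le1$, with equality only if $\hat q=\delta_x$. So the continuous function $h_{q,N}$ is below $1$ for non-collapsed $q$.

Along a style channel the logits move by $O(\vartheta)$, so the tangent inequality is exact up to $O(\vartheta^2)$. The derivative of the loss is therefore $2\beta\,\mathbb E[w(1-h_{q,N})]$. For the two-point code, conditioning on the number of negatives at $y$ gives

$$2h_{q,N}(x)=2+Np\,\omega\Big[\frac{1-s}{1+N\omega}-\frac{1+s}{N+\omega}\Big]+O(p^2).$$

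The bracket is positive if and only if $\frac{N-1}{N+1}\tanh(\beta s/2)>s$. This holds for small $s$ when $\beta>2(N+1)/(N-1)$. Take $p$ small and $w=\mathbf 1_{\{x\}}$. $\square$

*Proof of Proposition 4.* Let $\pi$ have both marginals equal to $q$ and density $k$ with respect to $q\otimes q$. Draw $(\Lambda,\Lambda')$ with density $k(W,W')$ relative to the product law, and pass the two latents independently through the channel.

Each latent keeps its original law, so $(U,U')$ couples $q_P$ with itself. By data processing, its relative entropy with respect to $q_P\otimes q_P$ is at most $\mathrm{KL}(\pi\,\|\,q\otimes q)$. Moreover,

$$\mathbb E\,U^\top U'=\mathbb E[cc'T]\ge\mathbb ET-\mathbb E(1-cc')\ge\mathbb ET-2\,\mathbb E\epsilon .$$

Taking the supremum over $\pi$ gives

$$\Phi^{\rm ds}(q)-\Phi^{\rm ds}(q_P)\le2\beta\,\mathbb E\epsilon\le\frac{2\beta\Delta}{1-\bar\epsilon/2}.$$

Letting $\bar\epsilon\to0$ yields $g\le2\beta$. $\square$
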